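\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pf}{\mathsf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\begin{document}

\title{How Far the Mean-Field Monte Carlo Method Can Follow a One-Pattern Model of Associative Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mean-field Monte Carlo method of Eissfeller and Opper replaces an infinite network by $N_T$ single-spin trajectories. We prove limits on the number of steps for which its standard form gives the spin-flip rate and the one-step response of a one-pattern associative memory to within a constant factor. For symmetric couplings and any acquisition strength $J_0$, it fails within $N_T^{3/4}\log^3N_T$ steps, with probability tending to one. For a small nonzero symmetry parameter $\eta$, large $J_0$, large enough $N_T$ and a start at the stored pattern, we determine the time of failure up to constants. It is $N_T\rho^4/\eta^2$, where $\rho=e^{-J_0^2/2}/\sqrt{2\pi}$. In that regime an ordinary network of $N_T$ neurons stays accurate for at least $N_T\rho^2/J_0^6$ steps, so the method has stronger finite-size effects than direct simulation. The cause is a spurious static field that accumulates on the spins that are still flipping.
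\end{abstract}

\section{Introduction}

Recall in a neural network is a dynamical process, and when the synapses are asymmetric there is no energy function from which its outcome could be read off. For networks with random couplings of infinite range, the limit of many neurons reduces the dynamics to that of a single spin, driven by coloured Gaussian noise and by its own past. The noise covariance and the memory kernel are determined self-consistently, and closed formulas are available only for the first few steps \cite{gdm}.

Eissfeller and Opper \cite{eo92,eo94} proposed to solve these equations by advancing $N_T$ copies of the single spin together and replacing each average by a sample mean. Singh and Dasgupta \cite{sd} applied this method to a pattern stored with strength $J_0$ on a random background of symmetry $\eta$. They distinguished $N_T$ from the size of the network, which is infinite, and assigned the overlap an uncertainty of order $N_T^{-1/2}$ at every step. Sampling methods of this kind remain in use \cite{ck,kab}, and it is recognized that errors in the sampled kernels feed back into later times \cite{kab}. We ask how far in time such a calculation can be carried.

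The rigorous literature concerns the network rather than the sampling method. The single-spin equations have been established for a fixed number of steps \cite{yang,dgpz}. Error bounds for a growing number of steps are known for Lipschitz update rules \cite{han} and for approximate message passing \cite{lw,lfw}. For the Monte Carlo method we know of no proven limit other than the obvious one: the sampled correlation matrix has rank at most $N_T$, so a run cannot last more than $N_T$ steps.

We obtain two stronger limits, judging a run by its spin-flip rate and its one-step response. For symmetric couplings, and for every $J_0$ and initial overlap, a run goes wrong within about $N_T^{3/4}$ steps. For strongly asymmetric couplings and a strongly stored pattern, started at the pattern, we find matching upper and lower bounds. In that regime the exact solution flips a fraction of order $\epsilon\propto e^{-J_0^2}$ of the spins at every late step. A run follows it for a time of order $N_T\epsilon^2/\eta^2$ and no longer. A real network of $N_T$ neurons follows it for a time of order at least $N_T\epsilon/\log^3(1/\epsilon)$. Since such a network can be simulated at the same cost \cite{lu}, the method is outperformed there by the simulation that it was meant to replace.

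Section \ref{model} defines the model. In Section \ref{mft} we put the exact solution, the Monte Carlo run and the finite network into a common form. The theorems are stated and proved in Section \ref{results}, first for symmetric and then for asymmetric couplings. Section \ref{conclusion} discusses their scope.

\section{The Model}
\label{model}

As in Ref.~\cite{sd}, the stored pattern is $(1,\ldots,1)$, and the state $\sigma_t\in\{\pm1\}^N$ is updated in parallel:
\begin{equation}
\sigma_{t+1}=\sgn h_t,\qquad h_t=J_0m_t+W\sigma_t,\qquad m_t=\frac1N\sum_i\sigma_t(i).
\label{net}
\end{equation}
Here $J_0\ge0$, $\sgn0=1$, and $W$ is a centred Gaussian matrix with
\[
\E\,W_{ij}W_{kl}=(\delta_{ik}\delta_{jl}+\eta\,\delta_{il}\delta_{jk})/N,\qquad -1\le\eta\le1.
\]
The initial spins are independent, with mean $m_0$. We keep the diagonal couplings, which Ref.~\cite{sd} sets to zero. They are of order $N^{-1/2}$ and do not enter the mean-field equations.

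We write $n=N_T$, and the network with which a run is compared has $N=n$. The standard normal density and upper tail are $\varphi$ and $Q$. The positive constants $c$ and $C$ may change from line to line.

\section{Dynamical Mean-Field Theory}
\label{mft}

The single-spin equations of Refs.~\cite{eo94,sd} are
\begin{gather}
\sigma_{t+1}=\sgn h_t,\qquad h_t=J_0m_t+\phi_t+\eta\sum_{s<t}K(t,s)\sigma_s,\qquad \phi_t=\sum_{s\le t}A_{ts}g_s,
\label{single}\\
m_t=\av{\sigma_t},\quad C(t,s)=\av{\sigma_t\sigma_s},\quad
\av{\sigma_t\phi_s}=\sum_{r<t}K(t,r)C(r,s)\quad(s<t).
\label{closure}
\end{gather}
Here $A$ is the lower triangular Cholesky factor of the correlation matrix, and the $g_s$ are independent standard normal variables, independent of $\sigma_0$.

In the \emph{exact solution}, $\av{\cdot}$ is the expectation. In a \emph{run} of the Monte Carlo method, $\av{\cdot}$ is the mean over $n$ trajectories, each with its own independent $\sigma_0,g_0,g_1,\ldots$. The run stops if its correlation matrix becomes singular. For the network, $\av{\cdot}$ is the mean over neurons. In each case we put $\|f\|^2=\av{f^2}$ and $\Pf(H)=\av{1_H}$. The symbol $\E$ and the word ``probability'' refer to the randomness of a whole run or network.

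Let $e_0,e_1,\ldots$ be obtained by orthonormalizing $\sigma_0,\sigma_1,\ldots$, and let $V_t$ be the span of $e_0,\ldots,e_t$. Then $A_{ts}=\av{\sigma_te_s}$. The amplitude $a_t=A_{tt}$ of the fresh noise is the distance from $\sigma_t$ to $V_{t-1}$. Define linear maps by
\[
Ge_s=g_s,\qquad G_t^*f=\sum_{s<t}\av{g_sf}\,e_s .
\]
The last equation in (\ref{closure}) says that $\sum_{r<t}K(t,r)\sigma_r$ has scalar product $\av{\sigma_t\,Gu}$ with every $u\in V_{t-1}$. This sum therefore equals $G_t^*\sigma_t$. For both the exact solution and the run we obtain
\begin{equation}
h_t=J_0m_t+G\sigma_t+\eta\,G_t^*\sigma_t,\qquad
K_t:=K(t+1,t)=\frac{\av{g_t\sigma_{t+1}}}{a_t}.
\label{geom}
\end{equation}
In the proofs we continue a stopped run up to time $n-1$ by the first formula in (\ref{geom}). Whenever $a_t=0$, a fixed rule chooses a unit vector $e_t\perp V_{t-1}$. We use the same rule for the network.

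The network has a similar description, obtained by Gaussian conditioning as in Refs.~\cite{bolt,lu}. For $|\eta|<1$ there are independent standard Gaussian vectors $g_t$, each independent of $e_0,\ldots,e_t$ and of the earlier ones, such that
\begin{multline}
We_t=g_t+\eta\sum_{s<t}\av{g_se_t}e_s
+\bigl(\sqrt{1-\eta^2}-1\bigr)\sum_{s<t}\av{e_sg_t}e_s\\
+\bigl(\sqrt{1+\eta}-1\bigr)\av{e_tg_t}e_t .
\label{dice}
\end{multline}
To see this, condition on $\sigma_0$ and $We_0,\ldots,We_{t-1}$, which determine $e_t$. The law of $W$ is the same in every orthonormal basis. In a basis beginning with $e_0,\ldots,e_t$, the components of $We_t$ are therefore conditionally independent Gaussians. The one along $e_s$, $s<t$, has mean $\eta\av{e_tWe_s}=\eta\av{g_se_t}$ and variance $(1-\eta^2)/n$. The others are centred, with variance $(1+\eta)/n$ along $e_t$ and $1/n$ elsewhere. This is (\ref{dice}).

In particular, \emph{for $\eta=0$ a run has exactly the law of a network of $N_T$ neurons}, until it stops. For $\eta\ne0$ the two differ. The network applies one fixed matrix at all times, whereas $G_t^*$ gains a term at every step.

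We next record what happens in one step of (\ref{geom}). Let $\F_t$ be generated by $\sigma_0,g_0,\ldots,g_{t-1}$. Then $h_t=\mu_t+a_tg_t$, where $\mu_t$, $a_t$ and $e_t$ are $\F_t$-measurable. With $u=\mu_t/a_t$, put
\[
S_t=2\av{\varphi(u)},\qquad v_t=4\av{Q(u)Q(-u)},\qquad
\Gamma_t=2a_t\av{\varphi(u)-|u|Q(|u|)},
\]
and let all three vanish if $a_t=0$. Integration over $g_t$ turns $\av{g_t\sigma_{t+1}}$ into $S_t$ and $\av{|h_t|-|\mu_t|}$ into $\Gamma_t$, while $v_t$ is the mean conditional variance of $\sigma_{t+1}$. The exact solution thus satisfies
\begin{equation}
K_t=S_t/a_t>0,\qquad a_{t+1}^2\ge v_t>0,
\label{exact}
\end{equation}
and never stops. We shall use the elementary bounds
\begin{equation}
Q(u)Q(-u)\ge\frac{c\,\varphi(u)}{1+|u|},\qquad
\varphi(u)-|u|Q(|u|)\ge\frac{c\,\varphi(u)}{1+u^2}.
\label{mills}
\end{equation}

Finally, let $D(t,s)=\Pf(\sigma_t\ne\sigma_s)=(1-C(t,s))/2$, and let $d_t=D(t+1,t)$ be the flip rate. Where necessary, a superscript $\infty$ marks exact values. Fix $\Lambda>1$. A run is \emph{accurate at step $t$} if it has not stopped and
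\[
\Lambda^{-1}\le d_t/d_t^\infty\le\Lambda,\qquad \Lambda^{-1}\le K_t/K_t^\infty\le\Lambda .
\]
Its \emph{horizon} $\T$ is the first step at which it is not accurate.

\section{Limits of the Monte Carlo Simulation}
\label{results}

\subsection{Symmetric Couplings: $\eta=1$}

\begin{theorem}
\label{sym}
Let $\eta=1$, and fix $J_0\ge0$, $m_0$ and $\Lambda>1$. Then $\T\le N_T^{3/4}\log^3N_T$ with probability tending to one as $N_T\to\infty$.
\end{theorem}

The reason is that a measurable response costs energy, and the supply of energy is bounded. We first show that the Lyapunov function of parallel dynamics \cite{go} survives the sampling in expectation.

\begin{lemma}
\label{energy}
Let $\eta=1$. The exact solution satisfies $\sum_t\Gamma_t\le J_0+2$. A run satisfies $\E\sum_{t<n}\Gamma_t\le J_0+5$.
\end{lemma}

\begin{proof}
For $t\ge1$, Eq.~(\ref{geom}) gives
\[
\av{\sigma_{t-1}\mu_t}=J_0m_tm_{t-1}+\av{\sigma_tG\sigma_{t-1}}+\sum_{s<t}A_{ts}\av{g_s\sigma_{t-1}} .
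\]
The quantity $\av{\sigma_th_{t-1}}=\av{|h_{t-1}|}$ is the same expression without the term $s=t-1$. Hence
\[
\av{|\mu_t|}\ge\av{|h_{t-1}|}+\av{\sigma_te_{t-1}}\av{g_{t-1}\sigma_{t-1}} .
\]
In the exact solution the last factor is zero. In a run, given $\F_{t-1}$, that factor is centred with variance $1/n$. The other factor has conditional variance at most $1/n$, because the components of $\sigma_t$ are conditionally independent. The product thus has expectation at most $1/n$ in absolute value.

Now sum over $t$ and use $\av{|h_t|}\le J_0+2\|G\|$. In the exact solution $\|G\|=1$. In a run, $\sqrt n\,\|G\|$ is the norm of an $n\times n$ standard Gaussian matrix, so $\E\|G\|\le2$ \cite{ds}.
\end{proof}

Put $L_t=\log(e/S_t)$. The values of $u$ with $\varphi(u)<S_t/4$ supply at most half of $S_t$, and the others satisfy $u^2\le2L_t$. So (\ref{mills}) gives
\begin{equation}
v_t\ge cS_t/\sqrt{L_t},\qquad \Gamma_t\ge ca_tS_t/L_t .
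\label{logs}
\end{equation}

\begin{lemma}
\label{decay}
For $\eta=1$ and $T\ge3$, the geometric mean of $K_0^\infty,\ldots,K_{T-1}^\infty$ is at most $k_T=C(T^{-1}\log^2T)^{1/3}$, where $C$ depends only on $J_0$.
\end{lemma}

\begin{proof}
All quantities in this proof are exact. Let $\kappa$ and $L$ be the means of $\log(1/K_t)$ and $L_t$ over $0\le t<T$. We may assume $\kappa\le\log T$.

By (\ref{exact}) and (\ref{logs}), $\log(1/a_{t+1})\le\frac34L_t+C$. Also $a_0=1$ and $\log(1/K_t)=L_t-1-\log(1/a_t)$. It follows that $\kappa\ge L/4-C$, so $L\le C\log T$. The same equations give
\[
K_t^3=\frac{S_t\cdot S_t^2}{a_t^3}\le C\,\Gamma_tL_t^2\left(\frac{a_{t+1}}{a_t}\right)^4 .
\]
Take geometric means. The last factors multiply to $a_T^4\le1$. Bounding the other geometric means by arithmetic means and using Lemma \ref{energy}, we find $e^{-3\kappa}\le CL^2/T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sym}]
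Let $T=\lfloor n^{3/4}\log^3n\rfloor$ and $X_t=\av{g_t\sigma_{t+1}}$. Accuracy at step $t$ requires
\begin{equation}
0<X_t\le\Lambda a_tK_t^\infty .
\label{need}
\end{equation}
Given $\F_t$, $X_t$ has mean $S_t$. It is the mean of $n$ independent variables with variances in $[1-2/\pi,1]$ and bounded third moments. By the Berry--Esseen theorem, its conditional distribution function is within $Cn^{-1/2}$ of a normal one with standard deviation of order $n^{-1/2}$.

If $K_t^\infty\le1/n$ for some $t<T$, then (\ref{need}) has probability $O(n^{-1/2})$ and we are done. Otherwise the numbers $\log(1/K_t^\infty)$ are at most $\log n$, and their mean is at least $\log(1/k_T)$. The set $I=\{t<T:K_t^\infty\le ek_T\}$ then has at least $T/\log n$ elements.

Call step $t$ \emph{safe} if $n^{-1/2}\le S_t\le\Lambda a_tK_t^\infty$. This is decided by $\F_t$. At a safe step in $I$, Eq.~(\ref{logs}) gives
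\[
\Gamma_t\ge\frac{cS_t^2}{\Lambda K_t^\infty\log n}\ge\frac{c}{nk_T\log n}.
\]
By Lemma \ref{energy}, the expected fraction of safe steps in $I$ is at most $Cnk_T\log^2n/T=O(\log^{-4/3}n)$. With probability tending to one, at least half the steps in $I$ are therefore unsafe.

At an unsafe step, the normal approximation shows that (\ref{need}) fails with conditional probability at least $c$. The probability of passing $|I|/2$ unsafe steps is at most $(1-c)^{|I|/2}$, which tends to zero.
\end{proof}

\subsection{Asymmetric Couplings: $0<|\eta|\ll1$}

We now start at the stored pattern, as in the stability test of Ref.~\cite{sd}. Put
\[
\rho=\varphi(J_0),\qquad \epsilon=\frac8\pi\rho^2,\qquad
T_*=\frac{n\rho^4}{\eta^2},\qquad T_1=\frac{n\rho^2}{J_0^6}.
\]
In the network, the response is measured in the usual way, as the difference quotient of $m_{t+1}$ under uniform fields $\pm\rho$ applied at time $t$. This gives $K_t=\Pf(|h_t|\le\rho)/\rho$. Accuracy is defined by the same two ratios as for a run.

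\begin{theorem}
\label{asym}
For every $\Lambda>1$ and $\delta>0$ there are positive constants $\eta_0,J_*,c_*,C_*$ with the following property. Suppose that $m_0=1$, $n=N_T\ge3$ and
\[
J_0\ge J_*,\qquad \sqrt\rho\le|\eta|\le\eta_0,\qquad n\rho^4\ge\log^2n .
\]
Then each of these statements holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] The horizon of the run satisfies $c_*T_*\le\T\le C_*T_*$.
\item[(b)] At all but a fraction $\delta$ of the steps $t\le C_*T_*$, the run has stopped, or one of $d_{t-1}$ and $a_t$ differs from its exact value by more than a factor $\Lambda$.
\item[(c)] The network (\ref{net}) with $N=N_T$ is accurate at every step $t\le T_1$.
\end{enumerate}
\end{theorem}

Part (b) involves only the sampled spin correlations. It shows that the error affects the trajectories themselves and is not confined to isolated steps. The gap between (a) and (c) can be large. If $\eta$ is small and fixed and $J_0$ is chosen so that $n\rho^4=\log^2n$, the run fails after $O(\log^2n)$ steps, while the network is accurate for $\sqrt n/\log^2n$ steps.

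The source of the failure is the field
\begin{equation}
b_t=\eta\,G_t^*1=\eta\sum_{s<t}\av{g_s}e_s ,
\label{b}
\end{equation}
which vanishes in the exact solution. In a run its mean square is only $\eta^2t/n$. However, much of $e_s$ is carried by the flipping spins, which form a fraction of order $\rho^2$ and have local fields of order $\rho$. For them $b_t$ becomes important at $t\sim T_*$. The rest of this section makes this argument precise.

In all three systems write
\[
h_t=y_t+R_t,\qquad y_t=J_0m_t+G\sigma_t .
\]
Define $b_t$ by (\ref{b}) for the run, and put $b_t=0$ for the other two systems. Let
\[
\tau_t=\max\bigl(\rho^2,\sqrt{t/n}\bigr),\qquad t_0=\lceil2\log_2J_0\rceil+1 .
\]
We shall follow the run up to time $\lambda T_*$ for a fixed $\lambda>0$. The symbol $o(1)$ refers to $\eta_0\to0$ and $J_*\to\infty$ at fixed $\lambda$ and $\Lambda$, uniformly in $t$ and in the remaining parameters. Constants, including those in $O(\cdot)$, may depend on $\Lambda$ but not on $\lambda$. The hypotheses imply $t_0=o(n\rho^4)$, $T_*=o(T_1)$, and $\tau_t\le\rho/J_0^3$ for $t\le T_1$.

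Each $Gu$ with $u\in V_t$ is a linear combination of $g_0,\ldots,g_t$. We write $\av{\cdot}_\gamma$ and $\gamma(\cdot)$ for averages in which the coefficients are frozen and $(g_0,\ldots,g_t)$ is a standard Gaussian vector. Under $\gamma$, the covariance of $Gu$ and $Gu'$ is $\av{uu'}$. As in Ref.~\cite{lw}, we handle the randomness of the coefficients by estimates that are uniform over $V_t$.

\begin{lemma}
\label{sampling}
For the run and for the network, the following hold with probability $1-o(1)$, simultaneously for all $t\le T_1$ and all unit vectors $u\in V_t$.
\begin{enumerate}
\item[(i)] If $\Pf(H)\le p\le1$, then $\|1_HGu\|\le C\bigl(\sqrt{p\log(e/p)}+\tau_t\bigr)$.
\item[(ii)] If $H$ is defined by at most three affine inequalities in $g_0,\ldots,g_t$, then for $k=0,1,2$,
\[
\bigl|\av{1_H(Gu)^k}-\av{1_H(Gu)^k}_\gamma\bigr|\le CJ_0^k\bigl(J_0\tau_t\sqrt{\gamma(H)}+J_0^2\tau_t^2\bigr).
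\]
\item[(iii)] The triangular matrix $(\av{e_rg_s})_{r\le s\le t}$ has norm at most $C\tau_t$, and its entries are $o(\rho^2)$.
\item[(iv)] In the run, $\av{g_t\sigma_{t+1}}=S_t+o(\rho^2)$ and $a_{t+1}\ge\sqrt{v_t}-o(\rho)$.
\end{enumerate}
The exact solution satisfies (i)--(iv) for all $t$, with $\tau_t$ and the $o(\cdot)$ terms replaced by zero.
\end{lemma}

\begin{proof}
For the exact solution these are Gaussian identities and tail bounds, together with (\ref{exact}). For the other two systems, note that $n\tau_t^2\ge\max(t,\log^2n)$.

(i) A $j\times(t+1)$ standard Gaussian matrix has norm above $\sqrt j+\sqrt{t+1}+x$ with probability at most $e^{-x^2/2}$ \cite{ds}. Take $x^2=2j\log(en/j)+6\log n$, and sum over the sets of $j$ sites, over $j$ and over $t$.

(ii) We use the relative Vapnik--Chervonenkis inequalities \cite[Theorem 5.1]{bbl}. For $n$ independent samples from $\gamma$ and a class of sets with shatter coefficient $\mathcal S$, they state that with probability at least $1-2\beta$ every set in the class satisfies
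\[
|\Pf(H)-\gamma(H)|\le\zeta\sqrt{\max(\Pf(H),\gamma(H))},\qquad
\zeta^2=\frac4n\log\frac{4\mathcal S(2n)}{\beta}.
\]
For intersections of four half-spaces in $\mathbb R^{t+1}$, Sauer's lemma gives $\log\mathcal S(2n)\le4(t+2)\log(2en/(t+2))$. With $\beta=n^{-2}$ we get $\zeta\le CJ_0\tau_t$ and
\[
|\Pf(H)-\gamma(H)|\le\zeta\sqrt{\gamma(H)}+\zeta^2 .
\]
This is the case $k=0$. For $k=1,2$, apply it to $H\cap\{\pm Gu>x\}$ and integrate against $kx^{k-1}dx$ over $0\le x\le3J_0$. The remaining set $\{|Gu|>3J_0\}$ has $\Pf$-measure at most $CJ_0^2\tau_t^2$, so by (i) it contributes at most $CJ_0^{k+2}\tau_t^2$. Its Gaussian contribution is smaller still.

(iii) Since $g_s$ is independent of the past, which determines $e_0,\ldots,e_s$, the entries are independent normal variables of variance $1/n$. The Gaussian tail bound controls the entries. Applied on a $1/4$-net of the unit sphere, it bounds the norm by $C\sqrt{(t+\log n)/n}$.

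(iv) Condition on $\F_t$. The quantity $\av{g_t\sigma_{t+1}}$ is a mean of independent sub-Gaussian variables. Outside probability $n^{-2}$ it is within $C\sqrt{\log n/n}=o(\rho^2)$ of $S_t$.

Next, $a_{t+1}$ is the distance from $\sigma_{t+1}$ to a fixed subspace of dimension $t+1$, so $\E[a_{t+1}^2\mid\F_t]\ge v_t-(t+1)/n$. It is a convex, $n^{-1/2}$-Lipschitz function of independent signs. By Talagrand's inequality \cite{tal}, such a function deviates from its median by more than $xn^{-1/2}$ with probability at most $4e^{-x^2/16}$. Thus $a_{t+1}$ is within $C\sqrt{\log n/n}$ of its conditional root mean square, outside probability $n^{-2}$. A union bound over $t$ completes the proof.
\end{proof}

Call the event of Lemma \ref{sampling} the \emph{good event}. We work on it until the last step of the proof of Theorem \ref{asym}. Since $e_0=1$, part (iii) gives
\begin{equation}
\|b_t\|\le C|\eta|\tau_t\le C\sqrt\lambda\,\rho^2\qquad(t\le\lambda T_*).
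\label{bsize}
\end{equation}
For the network, $R_t=(W-G)\sigma_t$, and part (iii) together with (\ref{dice}) gives
\begin{equation}
\|(W-G)u-\eta G_t^*u\|\le C|\eta|\tau_t\|u\|\qquad(u\in V_t).
\label{netR}
\end{equation}

We need two Gaussian estimates. First, let $y=J_0m+Gu$, with $1-\rho\le m\le1$ and $1-4\rho\le\|u\|^2\le1$. Under $\gamma$, the density of $y$ on $[-2J_0^{-2},2J_0^{-2}]$ is $(1+o(1))\rho$. Part (ii) then gives
\begin{equation}
\Pf(|y|\le x)=(2+o(1))\rho x+o(\rho^2)\qquad(0\le x\le2J_0^{-2}).
\label{slab}
\end{equation}

Second, suppose that $m_t,m_s\ge1-\rho$, so that $D=D(t,s)\le\rho$. Under $\gamma$, the variables $(y_t+y_s)/2$ and $(y_t-y_s)/2$ are independent. The former has the form just considered. The latter has variance $D$ and mean $O(J_0D)$, so its modulus exceeds $J_0^{-2}$ on a set of measure $o(\rho\sqrt D)$. The signs of $y_t$ and $y_s$ differ when the former is the smaller in modulus. Hence
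\begin{equation}
\gamma(\sgn y_t\ne\sgn y_s)=(1+o(1))\,2\rho\sqrt{2D/\pi}=(1+o(1))\sqrt{\epsilon D}.
\label{wedge}
\end{equation}

To measure perturbations of the local field, let $\|f\|_*$ be the infimum of the numbers $M$ for which $f=f'+f''$, with $|f'|\le M\rho$ everywhere and $\|f''\|\le M\rho^2$. This is a norm. By Chebyshev's inequality,
\begin{equation}
\Pf(|f|>x)\le4M^2\rho^4/x^2\qquad\text{if }\|f\|_*<M\text{ and }x\ge2M\rho .
\label{cheb}
\end{equation}

\begin{lemma}
\label{control}
Let $s,t$ range over all times for the exact solution, over $[0,T_1]$ for the network, and over $[0,\lambda T_*]$ for the run. Then
\begin{gather}
m_t\ge1-\rho,\qquad \|R_t-b_t\|_*=o(1),
\label{c1}\\
\Pf(|R_t|>\lambda^{1/3}\rho)\le C\lambda^{1/3}\rho^2,
\label{c2}\\
D(t+1,s+1)=(1+o(1))\sqrt{\epsilon D(t,s)}+O(\lambda^{1/3}\rho^2),
\label{c3}\\
\max\bigl(d_{t-1},D(t,t_0)\bigr)\le C(1+\lambda^{1/3})\rho^2\qquad(t\ge t_0).
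\label{c4}
\end{gather}
\end{lemma}

\begin{proof}
Equation (\ref{c1}) holds at $t=0$. Assume that $m_s\ge1-\rho$ and $\|R_s-b_s\|_*<\min(\lambda,1)/4$ for all $s<t$. We derive (\ref{c1}) at time $t$ from this assumption alone, so the errors do not accumulate.

For $s<t$, Eq.~(\ref{c2}) follows from (\ref{bsize}) and (\ref{cheb}). Put $\chi_s=\sigma_{s+1}-\sgn y_s$. Where $\chi_s\ne0$ we have $|y_s|\le|R_s|$, so (\ref{slab}) and (\ref{c2}) give
\begin{equation}
\Pf(\chi_s\ne0)\le C\lambda^{1/3}\rho^2 .
\label{mis}
\end{equation}
By Lemma \ref{sampling}(ii), $\Pf(y_{t-1}<0)\le C\rho/J_0$. Hence $m_t\ge1-\rho$. Equations (\ref{wedge}) and (\ref{mis}), with Lemma \ref{sampling}(ii), give (\ref{c3}) for pairs of times before $t$.

Next we obtain (\ref{c4}). Put $M=C(1+\lambda^{1/3})\rho^2$ with $C$ large. By (\ref{c3}), $d_{s+1}/M\le\max(1,\sqrt{d_s/M})$. Since $d_0/M\le e^{J_0^2}$, we have $d_s\le eM$ for $t_0-1\le s<t$. For $t_0\le s<t$, the triangle inequality through time $t_0+1$ gives
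\[
D(s+1,t_0)\le2\sqrt{\epsilon D(s,t_0)}+4M .
\]
Starting from $D(t_0,t_0)=0$, this proves (\ref{c4}) up to time $t$.

We now claim that
\begin{equation}
\|G_t^*\chi_s\|_*\le C(1+\sqrt\lambda)\qquad(s<t).
\label{chi}
\end{equation}
By (\ref{mis}) and Lemma \ref{sampling}(i), the component of $G_t^*\chi_s$ along $\sigma_s$ is $o(\rho)\sigma_s$, which is small pointwise. For the remaining components, let $u\in V_{t-1}$ be a unit vector orthogonal to $\sigma_s$. Then $Gu$ and $y_s$ are independent under $\gamma$, and Lemma \ref{sampling}(ii) yields
\[
\av{(Gu)^2\,1_{|y_s|\le x}}\le C\gamma(|y_s|\le x)+C\rho^2\le C(\rho x+x^3)\qquad(\rho\le x\le2).
\]
For $x\ge J_0^{-2}$ we used $\gamma(|y_s|\le2)\le J_0^{-6}$. Summing over dyadic values of $x$, and using $\|Gu\|\le C$ where $|y_s|>1$, we get $\|1_{|y_s|>\rho}\,Gu/y_s\|\le C$.

By the induction hypothesis and (\ref{bsize}), $|R_s|\le\rho/2+|f|$ for some $f$ with $\|f\|\le C(1+\sqrt\lambda)\rho^2$. Consequently
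\[
|\chi_s|\le2\cdot1_{|y_s|\le\rho}+4\cdot1_{|y_s|>\rho}\,|f/y_s| .
\]
The Cauchy--Schwarz inequality gives $|\av{\chi_sGu}|\le C\rho^2+C\|f\|$, which proves (\ref{chi}).

Gaussian integration by parts and Lemma \ref{sampling}(ii) with $k=1$ show that
\begin{equation}
\|G_t^*(\sgn y_{t-1}-1)-2\varphi(J_0m_{t-1})\sigma_{t-1}\|=o(\tau_t),
\label{lin}
\end{equation}
with no error in the exact solution. For that solution and for the run, $R_t-b_t=\eta G_t^*(\sigma_t-1)$. Equations (\ref{bsize}), (\ref{chi}) and (\ref{lin}) therefore give $\|R_t-b_t\|_*=o(1)$. For the network at $t\le t_0$, where $\tau_t=\rho^2$, the same conclusion follows on adding (\ref{netR}) and $\|G_t^*1\|\le C\rho^2$.

For the network at $t>t_0$ we use linearity. By (\ref{netR}) and (\ref{c4}),
\[
R_t=R_{t_0}+\eta G_t^*\bigl(\chi_{t-1}-\chi_{t_0-1}+\sgn y_{t-1}-\sgn y_{t_0-1}\bigr)
\]
up to an error of norm $o(\rho^2)$. The difference of signs equals $\pm2$ on two wedges and vanishes elsewhere. By (\ref{wedge}) and (\ref{c4}), the wedges have Gaussian measure at most $C(1+\lambda)\rho^2$. Lemma \ref{sampling}(ii) shows that $G_t^*$ maps this difference to
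\[
2\varphi(J_0m_{t-1})\sigma_{t-1}-2\varphi(J_0m_{t_0-1})\sigma_{t_0-1},
\]
again up to an error of norm $o(\rho^2)$. This vector is bounded pointwise by $5\rho$. Together with (\ref{chi}), this gives $\|R_t\|_*=o(1)$ and closes the induction.
\end{proof}

Combining (\ref{slab}) and (\ref{c2}), we obtain
\begin{equation}
\Pf(|h_t|\le x)=(2+o(1))\rho x+O(\lambda^{1/3}\rho^2)\qquad(0\le x\le J_0^{-2}).
\label{dens}
\end{equation}
For the exact solution and the run, the same formula holds for $\mu_t$ when $t\ge1$. Indeed, $\mu_t=J_0m_t+G(\sigma_t-a_te_t)+R_t$ and $a_t^2\le4d_{t-1}\le4\rho$.

\begin{proof}[Proof of the lower bound in Theorem \ref{asym}(a), and of part (c)]
Take $\lambda$ small. In all three systems $d_0=(1+o(1))Q(J_0)$. By (\ref{c3}) and induction, $d_t\ge\epsilon/2$ and
\[
\log(d_{t+1}/\epsilon)=\tfrac12\log(d_t/\epsilon)+O(\lambda^{1/3}).
\]
It follows that
\begin{equation}
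d_t=\epsilon\,\bigl(Q(J_0)/\epsilon\bigr)^{2^{-t}}e^{O(\lambda^{1/3})}.
\label{dvalue}
\end{equation}
For the network, (\ref{dens}) gives at once
\begin{equation}
K_t=2\rho\,\bigl(1+O(\lambda^{1/3})\bigr).
\label{kvalue}
\end{equation}

For the other two systems, $a_0=1$, $S_0=2\rho$ and $v_0\ge c\rho/J_0$. For $t\ge1$, Eq.~(\ref{dens}) gives
\[
v_t\ge c\,\Pf(|\mu_t|\le a_t)\ge c\rho a_t-C\lambda^{1/3}\rho^2 .
\]
By Lemma \ref{sampling}(iv) and induction, $a_t\ge c_0\rho$ for a small absolute constant $c_0$, provided that $\lambda$ is small enough. In particular, the run has not stopped. Moreover, for $t\ge1$,
\[
S_t=2\int_0^\infty\Pf(|\mu_t|\le xa_t)\,x\varphi(x)\,dx=(2+o(1))\rho a_t+O(\lambda^{1/3}\rho^2),
\]
since the range $xa_t>J_0^{-2}$ contributes $o(\rho^2)$. Hence (\ref{kvalue}) holds for these two systems as well.

Thus (\ref{dvalue}) and (\ref{kvalue}) hold for all three systems on their respective time ranges. For a small enough value $\lambda=c_*$, the results agree to within the factor $\Lambda$.
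\end{proof}

We have shown in passing that
\begin{equation}
a_t^\infty\ge c_0\rho,\qquad K_t^\infty\ge\rho,\qquad d_{t-1}^\infty\le C_0\rho^2\qquad(t\ge t_0),
\label{alive}
\end{equation}
with an absolute constant $C_0\ge1$. It remains to prove that a run cannot sustain this activity.

\begin{proof}[Proof of the upper bound in Theorem \ref{asym}(a), and of part (b)]
Now take $\lambda$ large, and put
\[
T=\lfloor\lambda T_*\rfloor,\qquad U=\log\lambda,\qquad w=\lambda^{1/4}\rho,\qquad p=\Lambda C_0\rho^2 .
\]
Call step $t$ of the run \emph{active} if $a_t\ge\rho/U^2$ and $d_{t-1}\le p$.

\emph{Step 1. If $\T>T$, every step $t_0\le t\le T$ is active.}
The bound on $d_{t-1}$ follows from (\ref{alive}), and it implies $a_t\le C\rho$. The preceding proof gives $a_{t_0}\ge c_0\rho$. Suppose that $a_t\ge\rho/U^2$. The accuracy of $K_t$ and Lemma \ref{sampling}(iv) give $S_t\ge c\rho^2/U^2$. By (\ref{dens}), the trajectories with $|\mu_t|>Ua_t$ contribute to $S_t$ at most
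\[
2\int_U^\infty\Pf(|\mu_t|\le xa_t)\,x\varphi(x)\,dx\le C\lambda^{1/3}e^{-U^2/4}\rho^2+o(\rho^2)\le S_t/2 .
\]
So (\ref{mills}) gives $v_t\ge cS_t/U$. Lemma \ref{sampling}(iv) then yields $a_{t+1}\ge c\rho U^{-3/2}-o(\rho)\ge\rho/U^2$.

\emph{Step 2. At an active step, $e_t$ has substantial weight where the static field is small.}
By the static field we mean $Y_t=y_{t_0}+b_t$. Let $t$ be an active step with $t_0+2\le t\le T$, and let $F=\{\sigma_t\ne\sigma_{t-1}\}$. We first show that
\begin{equation}
\Pf(F\cap\{|Y_t|>w\})\le C\rho^2/\lambda .
\label{soft}
\end{equation}
At a point of this set there is an $s\in\{t-1,t-2\}$ for which $\sgn h_s\ne\sgn Y_t$. Thus $|h_s-Y_t|\ge|Y_t|$, where
\[
h_s-Y_t=\Delta+(R_s-b_s)+(b_s-b_t),\qquad \Delta=y_s-y_{t_0}.
\]
By (\ref{cheb}), (\ref{c1}) and Lemma \ref{sampling}(iii), the last two terms add up to at most $w/2$ in modulus, outside a set of measure $o(\rho^2)$. By (\ref{bsize}), $|b_t|\le\lambda\rho$ outside a set of measure $C\rho^2/\lambda$. At the remaining points $|\Delta|\ge|Y_t|/2$ and $|y_{t_0}|\le2|\Delta|+\lambda\rho$. These points lie in
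\[
H=\{|\Delta|\ge w/2,\ |y_s+y_{t_0}|\le5\lambda|\Delta|\}.
\]
Under $\gamma$, the variable $\Delta$ is independent of $y_s+y_{t_0}$. By (\ref{c4}) it has mean $o(\rho)$ and variance at most $C\lambda^{1/3}\rho^2$. Integrating first over $y_s+y_{t_0}$, as for (\ref{wedge}), we get
\[
\gamma(H)\le C\lambda\rho\,\av{|\Delta|1_{|\Delta|\ge w/2}}_\gamma+o(\rho^2)
\le C\lambda^2e^{-c\lambda^{1/6}}\rho^2+o(\rho^2).
\]
The set $H$ is a union of two sets covered by Lemma \ref{sampling}(ii), and (\ref{soft}) follows.

Now $a_t=\av{e_t(\sigma_t-\sigma_{t-1})}\le2\av{|e_t|1_F}$. By (\ref{soft}) and the Cauchy--Schwarz inequality, the set $F'=F\cap\{|Y_t|\le w\}$ therefore satisfies
\begin{equation}
\Pf(F')\le p,\qquad \av{|e_t|1_{F'}}\ge\frac{\rho}{4U^2}.
\label{weight}
\end{equation}
Let $B_t\in\F_t$ be the event (\ref{weight}).

\emph{Step 3. The events $B_t$ cannot occur often.}
We no longer restrict to the good event. For $t>t_0$, the static field is a martingale:
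\[
Y_{t+1}=Y_t+\frac{\eta z_t}{\sqrt n}\,e_t,\qquad z_t=\sqrt n\,\av{g_t},
\]
where $z_t$ is standard normal and independent of $\F_t$. Let $\psi_x$ be the even convex $C^1$ function with $\psi_x(0)=0$ and $\psi_x''=1_{[-x,x]}$. Define
\[
\Psi_t=\av{\psi_{2w}(Y_t)-\psi_{2w}(y_{t_0})-\psi_{2w}'(y_{t_0})\,b_t}\ge0 .
\]
The remainder $\psi_{2w}(Y+x)-\psi_{2w}(Y)-\psi_{2w}'(Y)x$ is always nonnegative, and it is at least $\psi_w(x)$ when $|Y|\le w$. Thus $\Psi_t$ is a submartingale for $t>t_0$. On $B_t$, apply Jensen's inequality first in $z_t$, using $\E|z_t|\ge1/2$, and then on $F'$. This gives
\begin{equation}
\E[\Psi_{t+1}-\Psi_t\mid\F_t]\ge p\,\psi_w\!\left(\frac{|\eta|\rho}{8U^2p\sqrt n}\right)\ge\frac{c\,\eta^2}{U^4n}.
\label{gain}
\end{equation}
In the last step the argument of $\psi_w$ is below $w$, because $n\rho^4\ge1$.

For an upper bound on $\Psi_T$, let $w'=\lambda^{1/3}\rho\ge4w$. The expression averaged in $\Psi_T$ is at most $4w|b_T|$. It vanishes if $|y_{t_0}|>w'$ and $|b_T|\le w'/2$. Therefore
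\[
\Psi_T\le4w\Bigl(\|b_T\|\,\Pf(|y_{t_0}|\le w')^{1/2}+2\|b_T\|^2/w'\Bigr).
\]
Let $B\in\F_{t_0+1}$ be the event $\Pf(|y_{t_0}|\le w')\le3\rho w'$. By (\ref{slab}) it contains the good event. Since $\E\|b_T\|^2=\eta^2T/n\le\lambda\rho^4$, we have $\E[1_B\Psi_T]\le C\lambda^{11/12}\rho^4$. Comparison with (\ref{gain}) gives
\[
\E\Bigl[1_B\sum_{t=t_0+2}^{T-1}1_{B_t}\Bigr]\le CU^4\lambda^{11/12}T_* .
\]

By Step 2, the expected fraction of active steps up to time $T$ is thus at most
\[
C\lambda^{-1/12}\log^4\lambda+o(1).
\]
Choose $\lambda=C_*$ large, then choose $\eta_0$ small and $J_*$ large, and apply Markov's inequality. Step 1 gives $\T\le T$ with probability at least $1-\delta$, which completes (a). By (\ref{alive}), any step $t\ge t_0$ at which $d_{t-1}$ and $a_t$ are correct to within the factor $\Lambda$ is active. This proves (b).
\end{proof}

\section{Conclusion and Discussions}
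\label{conclusion}

The number of trajectories in the mean-field Monte Carlo method acts as a system size. For $\eta=0$ it is exactly the size of a network. For $\eta=1$, following the flip rate and the one-step response for $T$ steps requires at least $T^{4/3}$ trajectories, up to logarithms. In the regime of Theorem \ref{asym}, the necessary and sufficient number is of order $\eta^2T/\epsilon^2$, where $\epsilon$ is the scale of the late-time flip rate. Direct simulation in that regime needs only of order $T\epsilon^{-1}\log^3(1/\epsilon)$ neurons.

Equations (\ref{geom}) and (\ref{dice}) locate the loss. The run correlates each noise vector with the whole spin configuration, including its frozen part. That part adds a sampling error of order $N_T^{-1/2}$ at every step, however few spins are moving, and the errors persist in the local field. The network correlates the noise only with the new direction $e_t$. Equation (\ref{dice}) is itself an algorithm, of the kind introduced in Ref.~\cite{lu}. Like the run, it takes $O(N_TT^2)$ operations and stores no coupling matrix.

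Our theorems concern the method as defined by (\ref{single}) and (\ref{closure}), without variance reduction or regeneration of the trajectories. They do not show that the overlaps reported in Ref.~\cite{sd} are wrong, since the overlap may be less sensitive than the quantities used here. We do not claim that the exponent $3/4$ in Theorem \ref{sym} is optimal, and we have not evaluated the constants in Theorem \ref{asym}. We note, however, that $N_T\rho^4$ is only about $8.5$ for the values $N_T=10^6$ and $J_0=2$ used in Ref.~\cite{sd}. It would therefore be worthwhile to recompute the relaxation exponents and the critical values of $\eta$ with Eq.~(\ref{dice}).

\begin{thebibliography}{99}
\bibitem{gdm} Gardner E, Derrida B and Mottishaw P 1987 \emph{J. Physique} \textbf{48} 741
\bibitem{eo92} Eissfeller H and Opper M 1992 \emph{Phys. Rev. Lett.} \textbf{68} 2094
\bibitem{eo94} Eissfeller H and Opper M 1994 \emph{Phys. Rev.} E \textbf{50} 709
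\bibitem{sd} Singh M P and Dasgupta C 2003 Mean-field Monte Carlo approach to the dynamics of a one pattern model of associative memory, arXiv:cond-mat/0303061
\bibitem{ck} Callegaris A and Kabashima Y 2026 Dynamical mean-field theory for associative memory with block-correlated patterns, arXiv:2610.40060
\bibitem{kab} Kabashima Y 2026 Synchronous Monte Carlo method and its application to a mean-field spin glass model, arXiv:2609.38790
\bibitem{yang} Yang G 2020 Tensor programs III: neural matrix laws, arXiv:2009.10685
\bibitem{dgpz} Dandi Y, Gamarnik D, Pernice F and Zdeborov\'a L 2025 Sequential dynamics in Ising spin glasses, arXiv:2506.09877
\bibitem{han} Han Q 2024 Entrywise dynamics and universality of general first order methods, arXiv:2406.19061
\bibitem{lw} Li G and Wei Y 2022 A non-asymptotic framework for approximate message passing in spiked models, arXiv:2208.03313
\bibitem{lfw} Li G, Fan W and Wei Y 2023 Approximate message passing from random initialization with applications to $\mathbb Z_2$ synchronization, arXiv:2302.03682
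\bibitem{lu} Lu Y M 2021 Householder Dice: a matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles \emph{IEEE Trans. Inf. Theory} \textbf{67} 8264
\bibitem{bolt} Bolthausen E 2014 \emph{Commun. Math. Phys.} \textbf{325} 333
\bibitem{go} Goles E and Olivos J 1980 \emph{Discrete Math.} \textbf{30} 187
\bibitem{ds} Davidson K R and Szarek S J 2001 in \emph{Handbook of the Geometry of Banach Spaces} vol 1 (Amsterdam: North-Holland) p 317
\bibitem{bbl} Boucheron S, Bousquet O and Lugosi G 2005 \emph{ESAIM Probab. Stat.} \textbf{9} 323
\bibitem{tal} Talagrand M 1996 \emph{Ann. Probab.} \textbf{24} 1
\end{thebibliography}

\end{document}
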